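# A one-step proof of Hölder calmness of solution mappings in parametric equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Anh, Kruger and Thao proved that solutions of a parametric equilibrium problem in a metric space are Hölder calm under Hölder conditions on the data and a condition of strong monotonicity type. We prove their theorem, with the same exponents, by a single comparison of a perturbed solution with the reference solution. No intermediate problem has to be solved. Under the same conditions, the argument also covers approximate solutions.

**Keywords** Equilibrium problem · Hölder calmness · strong monotonicity · well-posedness

## 1 Introduction

Equilibrium problems (see Blum and Oettli (1994)) provide a common language for minimization, variational inequalities and related models. A basic question is how far a solution can move when the data change. Hölder estimates under strong monotonicity and its variants have been obtained by a number of authors (see Bianchi and Pini (2003), Ait Mansour and Riahi (2005), Anh and Khanh (2006, 2007)). Anh et al. (2014, Theorem 3.1) established a Hölder calmness estimate in metric spaces when both the function and the constraint set are perturbed.

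Their proof moves one parameter at a time. It introduces a solution of an intermediate problem, runs a separate monotonicity argument for each parameter, and joins the two estimates by the triangle inequality. The closest later work known to us is Inoan and Kolumbán (2020), who treat more general problems defined by trifunctions. They compare two solutions directly and reduce calmness to a scalar inequality, but keep the constraint set fixed. Their Remark 3 mentions an extension to variable sets without carrying it out.

This note proves the whole theorem with one monotonicity argument. The point is that the reference solution and the perturbed solution can be tested against each other even if neither is feasible for the other's problem. The error is controlled by the distance to the constraint set. This is the reasoning behind the exact penalization principle of Clarke (1983, Proposition 2.4.3), and Step 2 of Anh et al. (2014) uses a similar estimate. Comparing solutions through strong monotonicity is classical. Our contribution is the observation that one comparison handles both perturbations and still separates their exponents.

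Section 2 fixes the problem and the notation. Section 3 proves the theorem and compares the proof with the original one. Section 4 treats approximate solutions and well-posedness.

In what follows, $X$, $\Lambda$ and $M$ are metric spaces, each with its metric written as $d$, and $\mathbb{R}_+=[0,\infty)$.

## 2 Preliminaries

Let $K:\Lambda\rightrightarrows X$ and $f:X\times X\times M\to\mathbb{R}$. Each pair $(\lambda,\mu)\in\Lambda\times M$ determines the problem

$(EP)_{\lambda,\mu}$ Find $x\in K(\lambda)$ with $f(x,y,\mu)\ge 0$ for every $y\in K(\lambda)$.

We write $S(\lambda,\mu)$ for its solution set and fix a reference pair $(\overline\lambda,\overline\mu)$. For $U\subseteq\Lambda$, let $K(U)=\bigcup_{\lambda\in U}K(\lambda)$.

For $x\in X$ and nonempty sets $A,B\subseteq X$, put

$$d(x,B)=\inf_{y\in B}d(x,y),\qquad \rho(A,B)=\sup_{x\in A,\,y\in B}d(x,y),$$

$$H(A,B)=\max\Big\{\sup_{x\in A}d(x,B),\ \sup_{y\in B}d(y,A)\Big\}.$$

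Thus $H\le\rho$. For a real number $t$ we have $d(t,\mathbb{R}_+)=\max\{-t,0\}$. In particular, $d(t,\mathbb{R}_+)\le c$ whenever $c\ge0$ and $t\ge -c$.

## 3 The Hölder calmness of solutions

Conditions (i)–(iv) below are those of Anh et al. (2014, Theorem 3.1), written as inequalities on common neighborhoods. They express, in order, uniform Hölder calmness of $f$ in the parameter, Hölder continuity of $f$ in its second variable, the monotonicity condition called $(M_2)$ in that paper, and Hölder calmness of $K$. We also allow $\theta=0$ and $l=0$.

**Theorem 3.1** *Let $U$ and $V$ be neighborhoods of $\overline\lambda$ and $\overline\mu$. Let $n_1,n_2,\delta_1,\delta_2,h,\alpha>0$, $l\ge0$ and $\beta>\theta\ge0$. Assume that, for all $\lambda\in U$, $\mu\in V$ and $x,y,z\in K(U)$,*

(i) $|f(x,y,\mu)-f(x,y,\overline\mu)|\le n_1d^{\delta_1}(\overline\mu,\mu)\,d^\theta(x,y)$ *if $x\ne y$;*

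(ii) $|f(x,y,\mu)-f(x,z,\mu)|\le n_2d^{\delta_2}(y,z)$;

(iii) $h\,d^\beta(x,y)\le d\big(f(x,y,\overline\mu),\mathbb{R}_+\big)+d\big(f(y,x,\overline\mu),\mathbb{R}_+\big)$;

(iv) $H\big(K(\lambda),K(\overline\lambda)\big)\le l\,d^\alpha(\overline\lambda,\lambda)$.

*Set $k_1=(4n_2l^{\delta_2}/h)^{1/\beta}$ and $k_2=(2n_1/h)^{1/(\beta-\theta)}$. Then*

$$\rho\big(S(\overline\lambda,\overline\mu),S(\lambda,\mu)\big)\le k_1d^{\alpha\delta_2/\beta}(\overline\lambda,\lambda)+k_2d^{\delta_1/(\beta-\theta)}(\overline\mu,\mu)\tag{1}$$

*whenever $(\lambda,\mu)\in U\times V$ and the two solution sets are nonempty.*

*Proof.* Take $\overline x\in S(\overline\lambda,\overline\mu)$ and $x\in S(\lambda,\mu)$. We must bound $r=d(\overline x,x)$, so we may assume $r>0$. Put

$$a=n_2l^{\delta_2}d^{\alpha\delta_2}(\overline\lambda,\lambda),\qquad b=n_1d^{\delta_1}(\overline\mu,\mu).\tag{2}$$

Since $x$ is a solution, (ii) gives

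$$0\le f(x,y,\mu)\le f(x,\overline x,\mu)+n_2d^{\delta_2}(\overline x,y)\quad\text{for all }y\in K(\lambda).\tag{3}$$

Take the infimum over $y$, noting that $d(\overline x,K(\lambda))\le l\,d^\alpha(\overline\lambda,\lambda)$ by (iv). This yields the first of the inequalities

$$f(x,\overline x,\mu)\ge-a,\qquad f(\overline x,x,\overline\mu)\ge-a.\tag{4}$$

The second follows by exchanging $(x,\lambda,\mu)$ with $(\overline x,\overline\lambda,\overline\mu)$, since $H$ is symmetric and (ii) also holds at $\overline\mu$.

By (i), the first inequality in (4) implies $f(x,\overline x,\overline\mu)\ge-a-br^\theta$. Hence (iii) gives

$$hr^\beta\le 2a+br^\theta.\tag{5}$$

One of the two terms on the right is at least $hr^\beta/2$, so

$$r\le(4a/h)^{1/\beta}\qquad\text{or}\qquad r\le(2b/h)^{1/(\beta-\theta)}.$$

These two bounds are the two summands in (1). $\square$

Anh et al. (2014) assume that all problems near $(\overline\lambda,\overline\mu)$ are solvable. In that case (1) holds on a whole neighborhood of $(\overline\lambda,\overline\mu)$, which is the conclusion of their theorem.

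**Remark 3.1** The original proof selects five points: $\overline x$, $x$, a solution of $(EP)_{\lambda,\overline\mu}$, and two nearby feasible points. It uses four solution inequalities and applies (iii) twice. The proof above selects only $\overline x$ and $x$, uses the solution property of each once, and applies (iii) once. It needs neither the triangle inequality nor the attainment of a distance to a set.

**Remark 3.2** The original theorem asserts only that suitable constants exist. Its proof produces the smaller values $(2n_2l^{\delta_2}/h)^{1/\beta}$ and $(n_1/h)^{1/(\beta-\theta)}$. These also follow from (5) if, as assumed there, some $z\in S(\lambda,\overline\mu)$ exists.

For the pair $\overline x,z$ we have $b=0$, so $d(\overline x,z)\le(2a/h)^{1/\beta}$. For the pair $z,x$, replace $K$ by the constant mapping with value $K(\lambda)$. The hypotheses then hold with $l=0$, so $d(z,x)\le(b/h)^{1/(\beta-\theta)}$. Adding the two bounds gives (1) with the smaller constants. Thus the two main steps of the original proof are special cases of (5), and the intermediate solution serves only to improve the constants.

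The next example shows that (i)–(iv) do not guarantee an intermediate solution, whichever parameter is moved first.

**Example 3.1** Let $X=[-1,1]$, $\Lambda=M=U=V=(-1,1)$, $\overline\lambda=\overline\mu=0$, and

$$K(\lambda)=\{-1,\lambda,1\},\qquad f(x,y,\mu)=(x-\mu)(y-x).$$

Conditions (i), (ii) and (iv) hold with $n_2=2$ and $n_1=\delta_1=\theta=\delta_2=l=\alpha=1$. Since $f(x,y,0)+f(y,x,0)=-(x-y)^2$, condition (iii) holds with $h=1$ and $\beta=2$.

The points $\pm1$ are never solutions, because $f(1,-1,\mu)<0$ and $f(-1,1,\mu)<0$. Testing $x=\lambda$ against $y=\pm1$ shows that it is a solution exactly when $\lambda=\mu$. Hence, for $0<|t|<1$,

$$S(0,0)=\{0\},\qquad S(t,t)=\{t\},\qquad S(t,0)=S(0,t)=\emptyset.$$

Theorem 3.1 applies at $(t,t)$, although neither intermediate problem has a solution.

## 4 The Hölder well-posedness

For $\varepsilon\ge0$, define the set of approximate solutions

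$$\widetilde S(\varepsilon,\lambda,\mu)=\{x\in K(\lambda): f(x,y,\mu)\ge-\varepsilon\ \text{ for all }y\in K(\lambda)\}.$$

The tolerance $\varepsilon$ adds one term to (5).

**Theorem 4.1** *Assume the hypotheses of Theorem 3.1. Let $(\lambda,\mu)\in U\times V$ and $\varepsilon\ge0$, and define $a,b$ by (2). Then all $\overline x\in S(\overline\lambda,\overline\mu)$ and $x\in\widetilde S(\varepsilon,\lambda,\mu)$ satisfy*

$$d(\overline x,x)\le\max\Big\{(6a/h)^{1/\beta},\ (3b/h)^{1/(\beta-\theta)},\ (3\varepsilon/h)^{1/\beta}\Big\}.\tag{6}$$

*Proof.* Suppose $r=d(\overline x,x)>0$. The left side of (3) becomes $-\varepsilon$, so $f(x,\overline x,\mu)\ge-a-\varepsilon$. The second inequality in (4) is unchanged, since all it requires of $x$ is that $x\in K(\lambda)$. Now (i) and (iii) give

$$hr^\beta\le2a+br^\theta+\varepsilon.$$

One of the three terms on the right is at least $hr^\beta/3$, which proves (6). $\square$

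**Remark 4.1** Suppose in addition that $\widetilde S$ has nonempty values on a neighborhood of $(0,\overline\lambda,\overline\mu)$. Then (6) shows that $\widetilde S$ is Hölder calm at this point with respect to $\rho$, and hence with respect to $H$, with exponent

$$\min\{\alpha\delta_2/\beta,\ \delta_1/(\beta-\theta),\ 1/\beta\}.$$

When $f$ does not depend on $\mu$, this is the Hölder well-posedness of Anh et al. (2014, Theorem 4.1).

## 5 Conclusion

Under conditions (i)–(iv), the distance between a reference solution and a distinct perturbed solution satisfies the single inequality (5). Both Hölder exponents in the theorem of Anh, Kruger and Thao are read off from it. Only the two problems being compared need to be solvable, and approximate solutions are covered by one extra term.
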